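# Complexity Bounds for Lipschitz Nonconvex Optimization with Local Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Known lower bounds for finding stationary points of nonconvex functions use chains whose Lipschitz constant grows as the square root of their length. For $G$-Lipschitz objectives they therefore stop growing after $G^2/\epsilon^2$ links. We construct a chain whose Lipschitz constant grows only as the square root of the logarithm of its length. In the smooth setting, we prove that every randomized algorithm needs $\Omega(L\Delta\epsilon^{-2})$ oracle calls as long as $L\Delta\epsilon^{-2}\le e^{cG^2/\epsilon^2}$. In the nonsmooth setting, we prove that finding a $(\delta,\epsilon)$-Goldstein stationary point takes $\Omega(\Delta G^2\delta^{-1}\epsilon^{-3})$ calls as long as $\Delta/(\delta\epsilon)\le e^{cG^2/\epsilon^2}$. Both bounds are tight, hold for noiseless oracles, and cover an exponentially larger range than earlier results. We also show that the exponent $G^2/\epsilon^2$ has the right order: beyond it, an extrapolation scheme improves on both classical rates by an unbounded factor.

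## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is $G$-Lipschitz, possibly nonconvex, and satisfies $f(0)-\inf f\le\Delta$. If $f$ is also $L$-smooth, the goal is a point with $\|\nabla f(x)\|\le\epsilon$. Otherwise the goal is a $(\delta,\epsilon)$-stationary point in the sense of Goldstein (1977), a common criterion for nonsmooth models such as ReLU networks. We write
$$\kappa=\frac G\epsilon,\qquad S=\frac{L\Delta}{\epsilon^2}\ \ \text{(smooth)},\qquad S=\frac{\Delta}{\delta\epsilon}\ \ \text{(nonsmooth)}.$$

The standard algorithms take $O(S)$ descent steps. A step costs one gradient in the smooth setting and $O(\kappa^2)$ gradients in the nonsmooth setting (Zhang et al., 2020; Davis et al., 2022).

These rates are known to be optimal when $S=O(\kappa^2)$. The instance of Carmon et al. (2020) is a sum of $T$ links of slope $\epsilon$, so its Lipschitz constant is of order $\epsilon\sqrt T$. For $G$-Lipschitz functions it gives $\Omega(\min\{S,\kappa^2\})$. Kornowski (2026, Theorem 3.1) proves the nonsmooth bound $\Omega(\kappa^2S)$ for zero-respecting algorithms. That theorem assumes $\epsilon\le c\,\delta G^2/\Delta$, which again means $S\le c\kappa^2$. For $G=\Delta=1$, it covers $\delta\gtrsim\epsilon$ and gives only $\Omega(\epsilon^{-4})$ for smaller $\delta$. It thus leaves open whether the cost must keep growing as $1/\delta$, or whether $\mathrm{poly}(1/\epsilon)\log(1/\delta)$ calls suffice.

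We answer this question and locate the range of $S$ in which the classical rates are optimal.

- **Smooth setting.** Every randomized algorithm needs $\Omega(\min\{S,e^{c\kappa^2}\})$ oracle calls. Gradient descent is therefore optimal once $G\gtrsim\epsilon\sqrt{\log(L\Delta/\epsilon^2)}$. The earlier requirement was $G\gtrsim\sqrt{L\Delta}$.

- **Nonsmooth setting.** Every randomized algorithm needs $\Omega(\kappa^2\min\{S,e^{c\kappa^2}\})$ oracle calls. For $G=\Delta=1$ and small $\epsilon$, the complexity is $\Theta(\delta^{-1}\epsilon^{-3})$ for all $e^{-c'/\epsilon^2}\le\delta\le1$. In particular, no algorithm has complexity $\mathrm{poly}(1/\epsilon)\,\delta^{-a}$ with $a<1$.

- **Sharpness of the range.** In both settings, the classical rate can be improved by a factor of order $\exp(c\sqrt{\log S}/\kappa)$. Hence it is optimal when $\log S\le c\kappa^2$ and suboptimal when $\log S/\kappa^2\to\infty$. We do not determine the exact complexity in the latter regime.

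## 2 Related Works

**Upper bound analysis.** Zhang et al. (2020) gave the first dimension-free guarantee for Goldstein stationarity. Davis et al. (2022) and Tian et al. (2022) obtained it for general Lipschitz functions with a standard gradient oracle. Cutkosky et al. (2023) reached the same rate with stochastic gradients. Randomization is necessary for dimension-free rates (Jordan et al., 2023). Our faster method uses the pattern move of Hooke and Jeeves (1961). Its analysis is a discrete form of the principle that a curve of finite length is nearly straight at most scales (Jones, 1990).

**Lower bound analysis.** Chain constructions go back to Nemirovski and Yudin (1983). Carmon et al. (2020) and Arjevani et al. (2023) developed them for smooth nonconvex problems. For noiseless Goldstein stationarity, Kornowski and Shamir (2022) proved a bound logarithmic in $1/\delta$. The theorem of Kornowski (2026) described above is the closest result to ours. The same saturation appears in the zeroth-order bounds of Xia and Yuan (2026), through the factor $\min\{\Delta\epsilon/\delta,G^2\}$.

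**Techniques from earlier work.** We use robust zero-chains and random rotations as in Carmon et al. (2020). Distant queries are handled by a maximum with a norm term, as in Diakonikolas and Guzmán (2019). Our nonsmooth bound places an auxiliary chain inside each link of an outer chain, as Li et al. (2021) do for min-max problems and Ji (2025) does for bilevel problems.

## 3 Preliminaries

**Notations.** Norms are Euclidean unless indicated, and $a_+=\max\{a,0\}$. The map $\Pi_k$ keeps the first $k$ coordinates of a vector and sets the others to zero. The letters $c,C$ denote positive numerical constants. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex.

### 3.1 Function Class

The Clarke subdifferential $\partial f(x)$ of a Lipschitz function is the convex hull of all limits of gradients at points of differentiability tending to $x$. The Goldstein subdifferential is
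$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial f(x').$$

**Definition 1.** The *nonsmooth class* consists of all $G$-Lipschitz functions $f:\mathbb R^d\to\mathbb R$, in any dimension $d$, with $f(0)-\inf f\le\Delta$. A solution is a point with $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. The *smooth class* consists of those members whose gradient is $L$-Lipschitz. There a solution is a point with $\|\nabla f(x)\|\le\epsilon$.

### 3.2 Algorithm Class

**Definition 2.** An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. A randomized algorithm generates queries $x^1,x^2,\dots$, each a measurable function of a random seed and the earlier answers. Its output counts as a query.

Let $\mathcal N_{\rm sm}$ and $\mathcal N_{\rm ns}$ be the least $N$ such that some algorithm, on every function of the respective class, has a solution among its first $N$ queries with probability at least $1/2$. Our lower bounds hold for every local oracle. Our upper bounds use only function values and gradients.

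## 4 Lower Bounds in Smooth and Nonsmooth Settings

### 4.1 Components of the Construction

**Two scalar functions.** For $K\ge1$, let $h_K(\rho)=\rho^2/2$ on $[0,K]$ and $h_K(\rho)=K\rho-K^2/2$ for $\rho>K$. Then $h_K(\rho)\ge\rho-\frac12$. For a closed convex set $E$, the function $h_K(\operatorname{dist}(\cdot,E))$ is convex, $K$-Lipschitz and $1$-smooth. Its gradient at $z$ is $\min\{1,K/\|s\|\}\,s$, where $s=z-\operatorname{proj}_E z$. We also use
$$\omega(a)=\int_0^a\min\{1,(4-|t|)_+\}\,dt.$$
It is nondecreasing, $1$-Lipschitz and $1$-smooth, with $|\omega|\le\frac72$. Its derivative is $1$ on $[-3,3]$ and $0$ outside $(-4,4)$.

**A delay function.** Fix an integer $m\ge1$. For $y\in\mathbb R^m$, put $\xi_j=\sqrt m\,y_j$ for $j<m$ and $\xi_m=y_m$. Define
$$r_1=\xi_1,\qquad r_j=\operatorname{median}\Big\{\xi_j-\frac jm,\ r_{j-1},\ \xi_j+\frac jm\Big\},\qquad g(y)=r_m .$$
This recursion is the play operator of hysteresis theory, with increasing widths. For $m=1$, $g$ is the identity. Set $\tau=1/(2m^{3/2})$ and $b=(m^{-1/2},\dots,m^{-1/2},1)\in\mathbb R^m$, so that $\|b\|\le\sqrt2$.

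**Lemma 1.** *The function $g$ has the following properties.*

1. *$g(0)=0$, $g$ is $\sqrt m$-Lipschitz, and $|g(y)-y_m|\le1$.*
2. *$g(y+ab)=g(y)+a$ for all $a\in\mathbb R$.*
3. *If $0\le k<m$ and $|y_j|<\tau$ for all $j>k$, then $g(y)=g(\Pi_{k+1}y)$.*
4. *The right derivative of $a\mapsto g(ay)$ at $a=1$ exists and is at most $g(y)+1$.*

Thus $g$ stays within $1$ of its last coordinate, but it reveals that coordinate only after the other $m-1$.

### 4.2 Main Results: Lower Bounds on Local Oracle Complexity

**Theorem 1.** *If $\kappa=G/\epsilon\ge C$ and $S=L\Delta/\epsilon^2\ge C$, then*
$$\mathcal N_{\rm sm}\ge c\,\min\{S,\ e^{c\kappa^2}\}.$$

**Theorem 2.** *If $\kappa=G/\epsilon\ge C$ and $S=\Delta/(\delta\epsilon)\ge C$, then*
$$\mathcal N_{\rm ns}\ge c\,\kappa^2\min\{S,\ e^{c\kappa^2}\}.$$

In both theorems, the hard instances have dimension polynomial in $S$ and $\kappa$.

### 4.3 Proof Outline for the Lower Bounds

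All lemmas of this section are proved in Appendix A. Fix integers $T,m\ge1$ and a number $K>0$ with
$$K^2\ge\max\{m,\ 5\log_2(64T)\}.\tag{1}$$
Let $N=mT$. Write $y\in\mathbb R^N$ as $T$ consecutive blocks $y^{(1)},\dots,y^{(T)}\in\mathbb R^m$, and let $z_i=y^{(i)}_m$. Define the *tails* $s_t\in\mathbb R^T$ and the negative part $\bar s\in\mathbb R^T$ by
$$(s_t)_i=(z_i-1)_+\,\mathbf 1\{i>t\},\qquad \bar s_i=(-z_i-1)_+ .$$
Our chain, which the algorithm tries to maximize, is
$$P(y)=\min_{0\le t\le T}v_t(y)-h_1(\|\bar s\|),\tag{2}$$
where $v_T=8T$ and
$$v_t(y)=8t+\omega\big(g(y^{(t+1)})\big)+h_K(\|s_t\|)\qquad(0\le t<T).$$

Because (2) takes a minimum over links, its Lipschitz constant does not grow with $T$. The difficulty is that many $v_t$ may tie, and an average of their gradients could then be small. However, the tails are nested, so tails of comparable norm are positively correlated. Only $O(\log T)$ essentially different directions can occur, and (1) compensates for averaging over them.

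**Key properties of the chain.**

**Lemma 2.** *Under (1), the following hold.*

1. *$P(0)=0$, $P\le8T$, and $P$ is $3K$-Lipschitz.*
2. *If $0\le k<N$ and $|y_i|<\tau$ for all $i>k$, then $P(y)=P(\Pi_{k+1}y)$.*
3. *If $y_N\le1$, then $\|p\|\ge1/25$ for every $p\in\partial_{1/8}P(y)$.*
4. *$\langle p,y\rangle\le18KT$ for every $y$ and every $p\in\partial P(y)$.*
5. *If $m=1$, then $-P$ is $2$-weakly convex, and $|p_i|\le\max\{1,|y_i|\}$ for all $p\in\partial P(y)$.*

**Embedding in high dimension.** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$, and set $\Lambda=10^5KT$. Define
$$F_U(x)=\max\{-P(U^\top x),\ 6K(\|x\|-\Lambda)\}.$$
For $0\le k<N$, define $F_U^k$ in the same way, with $\Pi_{k+1}U^\top x$ in place of $U^\top x$. It depends on $U$ only through $u_1,\dots,u_{k+1}$. We use the open sets
$$O_k(a,R)=\{x:|\langle u_i,x\rangle|<a\text{ for all }i>k\}\cup\{x:\|x\|>R\}.$$

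**Lemma 3.** *The function $F_U$ is $6K$-Lipschitz, and $F_U(0)-\inf F_U\le8T$. It equals $F_U^k$ on $O_k(\tau,3\Lambda)$. On $O_{N-1}(\tau,3\Lambda)$ we have $\operatorname{dist}(0,\partial_{1/8}F_U(x))>1/200$.*

For the smooth setting we use the Moreau envelope $\widehat F(x)=\min_{x'}\{F(x')+2\|x'-x\|^2\}$.

**Lemma 4.** *Let $m=1$. The function $\widehat F_U$ is $6K$-Lipschitz and $4$-smooth, and $\widehat F_U(0)-\inf\widehat F_U\le8T$. It equals $\widehat F_U^k$ on $O_k(\frac14,4\Lambda)$. On $O_{N-1}(\frac14,4\Lambda)$ we have $\|\nabla\widehat F_U(x)\|>1/200$.*

**Randomized algorithms.**

**Lemma 5.** *Suppose that for every $k<N$, the function $H_U$ agrees on $O_k(a,R)$ with a function $H_U^k$ determined by $u_1,\dots,u_{k+1}$. Let $d\ge N+4N^2R^2/a^2$. For every randomized algorithm there is a $U$ such that, with probability at least $3/4$, its first $N$ queries to $H_U$ lie in $O_{N-1}(a,R)$.*

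It remains to choose the scales. Rescaling the argument and the value of a function preserves locality of the oracle, so Lemma 5 applies to the rescaled instances.

**Proof of Theorem 1.** Take $m=1$, $K=\kappa/1200$, $\lambda=800\epsilon/L$ and
$$T=\Big\lfloor\min\Big\{\frac{S}{1.28\cdot10^6},\ \frac{2^{K^2/5}}{64}\Big\}\Big\rfloor .$$
For large enough $C$, we have $T\ge1$ and (1) holds. Let $f(x)=200\epsilon\lambda\,\widehat F_U(x/\lambda)$.

By Lemma 4, $f$ has Lipschitz constant $1200K\epsilon=G$ and smoothness constant $800\epsilon/\lambda=L$. Its initial gap is at most $1600\epsilon\lambda T\le\Delta$. Moreover, $\|\nabla f(x)\|>\epsilon$ whenever $x/\lambda\in O_{N-1}(\frac14,4\Lambda)$. Lemma 5 gives $\mathcal N_{\rm sm}>N=T$. ∎

**Proof of Theorem 2.** Take $K=\kappa/1200$, $m=\lfloor K^2\rfloor$, $\lambda=8\delta$ and
$$T=\Big\lfloor\min\Big\{\frac{S}{12800},\ \frac{2^{K^2/5}}{64}\Big\}\Big\rfloor .$$
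For large enough $C$, we have $T,m\ge1$ and (1) holds. Let $f(x)=200\epsilon\lambda\,F_U(x/\lambda)$.

By Lemma 3, $f$ is $G$-Lipschitz and its initial gap is at most $12800\,\delta\epsilon T\le\Delta$. Since $\partial_\delta f(x)=200\epsilon\,\partial_{1/8}F_U(x/\lambda)$, no point with $x/\lambda\in O_{N-1}(\tau,3\Lambda)$ is a solution. Lemma 5 gives $\mathcal N_{\rm ns}>mT\ge K^2T/2$. ∎

## 5 Upper Bounds Beyond the Threshold

We now show that the cap $e^{\Theta(\kappa^2)}$ in Theorems 1 and 2 cannot be removed.

### 5.1 Auxiliary Definitions and Lemmas

Let $\ell=\epsilon/L$ in the smooth setting and $\ell=\delta$ in the nonsmooth setting. In both cases $S=\Delta/(\epsilon\ell)$. A *descent step* at $x$ either certifies that $x$ is a solution, or returns $x^+$ with
$$\|x^+-x\|\le\ell,\qquad f(x^+)\le f(x)-\epsilon\ell/4 .$$
In the smooth setting, $x^+=x-\ell\,\nabla f(x)/\|\nabla f(x)\|$ works whenever $\|\nabla f(x)\|>\epsilon$. In the nonsmooth setting we use the following result.

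**Lemma 6 (Davis et al., 2022, the MinNorm routine).** *Let $f$ be $G$-Lipschitz and $\kappa\ge1$. There is a randomized routine, using values and gradients, that returns $q\in\partial_\delta f(x)$ with*
$$\|q\|\le\epsilon\qquad\text{or}\qquad f(x-\delta q/\|q\|)\le f(x)-\delta\|q\|/4 .$$
*For every $\gamma\in(0,\frac12)$, it makes $O(\kappa^2\log(1/\gamma))$ oracle calls with probability at least $1-\gamma$.*

A nonsmooth descent step therefore costs $O(\kappa^2)$ calls in expectation.

### 5.2 Main Result: An Improved Upper Bound

**Theorem 3.** *For all $\kappa\ge1$ and $S\ge2$,*
$$\mathcal N_{\rm sm}\le C\,S\,e^{-c\sqrt{\log S}/\kappa},\qquad \mathcal N_{\rm ns}\le C\,\kappa^2S\,e^{-c\sqrt{\log S}/\kappa}.$$
*The algorithm for the smooth setting is deterministic.*

For fixed $G$, $\Delta$ and $\epsilon$, the complexities are thus $o(L)$ as $L\to\infty$ and $o(1/\delta)$ as $\delta\to0$.

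### 5.3 Proof Outline for the Upper Bound

Let $\phi(x)=4f(\ell x)/(\epsilon\ell)$. This function is $\Gamma$-Lipschitz with $\Gamma=4\kappa$, and its initial gap is at most $4S$. In these units, a descent step has length at most $1$ and lowers $\phi$ by at least $1$.

Set $J=\lceil\frac12\log_2S\rceil$ and $\eta=1/(24\Gamma\sqrt J)$. For $0\le j\le J$, define a score, a baseline and a charge:
$$\sigma_j(x,x')=\frac{\phi(x)-\phi(x')}{2^j}-\frac12\Big\|\frac{x'-x}{2^j}\Big\|^2,$$
$$\beta_j=\frac14-\frac j{8J},\qquad \chi_j(w)=(1+\eta)^j\Big(\frac w{20\cdot2^j}\Big)^2 .$$

The procedure $\mathrm{Leap}_j(x)$ returns a point and a weight that records the work done. $\mathrm{Leap}_0(x)$ takes one descent step and returns $(x^+,10)$. $\mathrm{Leap}_{j+1}(x)$ does the following.

1. Compute $(x_1,w_1)=\mathrm{Leap}_j(x)$ and evaluate $\phi$ at $\bar x=2x_1-x$.
2. If $\sigma_{j+1}(x,\bar x)\ge\beta_{j+1}+\chi_{j+1}(w_1+1)$, return $(\bar x,w_1+1)$.
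3. Otherwise compute $(x_2,w_2)=\mathrm{Leap}_j(x_1)$ and return $(x_2,w_1+w_2)$.

The algorithm starts at $0$ and repeatedly applies $\mathrm{Leap}_J$. It stops as soon as a descent step certifies a solution.

An accepted extrapolation saves one recursive call. If it is rejected, Lipschitz continuity forces the path $x,x_1,x_2$ to bend. This shortens its chord and raises its score. The next lemma, proved in Appendix B, combines the two effects.

**Lemma 7.** *If $j\le J$ and $\mathrm{Leap}_j(x)$ returns $(x',w)$, then $\sigma_j(x,x')\ge\beta_j+\chi_j(w)$.*

**Proof of Theorem 3.** Count each descent step and each evaluation at $\bar x$ as one operation. By induction, a call that returns weight $w$ performs at most $w-1$ operations. By Lemma 7, a completed call of $\mathrm{Leap}_J$ lowers $\phi$ by at least
$$2^J\Big(\frac18+\chi_J(w)\Big)\ge2^J\sqrt{\chi_J(w)/2}\ge\frac{(1+\eta)^{J/2}\,w}{29}.$$
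The total decrease is at most $4S$, and $(1+\eta)^{J/2}\ge e^{\eta J/4}=e^{\sqrt J/(384\kappa)}$. Hence all completed calls together perform at most $116\,S\,e^{-\sqrt J/(384\kappa)}$ operations. In particular, the algorithm stops.

The last, interrupted call performs at most $2^{J+1}\le4\sqrt S$ operations. For small enough $c$, the total is $O(Se^{-c\sqrt{\log S}/\kappa})$.

An operation costs $O(1)$ oracle calls in the smooth setting. In the nonsmooth setting it costs $O(\kappa^2)$ calls in conditional expectation, and Markov's inequality completes the proof. ∎

## 6 Conclusion

For Lipschitz nonconvex functions, the rates $L\Delta\epsilon^{-2}$ and $\Delta G^2\delta^{-1}\epsilon^{-3}$ remain optimal until the number of descent steps is exponential in $G^2/\epsilon^2$. Well past that point they are not optimal. The exact complexity there is open: for fixed $\kappa$ and $S\to\infty$, our lower bounds stop growing while our upper bounds are $S^{1-o(1)}$.

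## Appendix A: Proofs for the Lower Bounds

### A.1 Proof of Lemma 1

The median is $1$-Lipschitz in the maximum norm and commutes with adding a constant to all its arguments. By induction, each $r_j$ has both properties as a function of $\xi$. Also $|r_j-\xi_j|\le j/m$, and $r_j=0$ when $\xi=0$. Adding $ab$ to $y$ adds $a$ to every $\xi_j$. This proves items 1 and 2.

For item 3, we have $|\xi_j|<1/(2m)$ for $j>k$. Hence $|r_{k+1}|<(k+1)/m+1/(2m)$. For $j\ge k+2$ this gives $|r_{k+1}-\xi_j|<(k+2)/m\le j/m$, so $r_j=r_{k+1}$ by induction. Thus $g(y)=r_{k+1}$, which depends only on $y_1,\dots,y_{k+1}$. The same argument applies to $\Pi_{k+1}y$.

For item 4, $g$ is continuous and piecewise affine, and each piece has the form $\xi_j+\theta$ with $|\theta|\le1$. For $a$ slightly above $1$, we therefore have $g(ay)=a\xi_j+\theta$ for one such piece. The right derivative is $\xi_j=g(y)-\theta\le g(y)+1$. ∎

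### A.2 Proof of Lemma 2

Call $t$ *active* at $y$ if it attains the minimum in (2). We use two facts.

**(A)** If $k<T$ and $\|s_k\|\le1$, then no $t>k$ is active. Indeed, $v_k\le8k+4<8(k+1)-\frac72\le v_t$.

**(B)** If $t<T$ is active, then $\|s_t\|\le12T$. Indeed, $v_t\le v_T$ gives $\|s_t\|-\frac12\le h_K(\|s_t\|)\le8T+\frac72$.

**Item 1.** We have $v_t(0)=8t$ and $P\le v_T$. The Lipschitz constant is at most $\sqrt m+K+1\le3K$.

**Item 2.** Let $t=\lfloor k/m\rfloor$. At both $y$ and $\Pi_{k+1}y$ we have $|z_i|<1$ for $i>t$. So the two points have the same $\bar s$ and the same tails, and $s_t=0$. By (A), only $v_0,\dots,v_t$ matter. Blocks $1,\dots,t$ are unchanged by $\Pi_{k+1}$, and $g(y^{(t+1)})$ is unchanged by Lemma 1(3).

**Item 3.** Fix $y^\circ$ with $y_N^\circ\le1$, and mark quantities evaluated there by $\circ$. We construct a nonnegative $\nu\in\mathbb R^T$ with $\|\nu\|\le17$ such that $\tilde\nu=(\nu_1b,\dots,\nu_Tb)$ satisfies
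$$\langle\nabla P(y),\tilde\nu\rangle\ge1\quad\text{whenever }\|y-y^\circ\|\le\tfrac14\text{ and }\nabla P(y)\text{ exists}.\tag{3}$$
Taking limits and convex combinations extends (3) to all $p\in\partial_{1/8}P(y^\circ)$. The claim follows because $\|\tilde\nu\|\le17\sqrt2<25$.

By Lemma 1(2), moving along $\tilde\nu$ increases both $z_i$ and $g(y^{(i)})$ at rate $\nu_i$. For $t<T$, the derivative of $v_t-h_1(\|\bar s\|)$ along $\tilde\nu$ is therefore
$$\omega'\big(g(y^{(t+1)})\big)\,\nu_{t+1}+\min\Big\{1,\frac K{\|s_t\|}\Big\}\langle s_t,\nu\rangle+\min\Big\{1,\frac1{\|\bar s\|}\Big\}\langle\bar s,\nu\rangle.\tag{4}$$
All three terms are nonnegative. It suffices to show that $T$ is not active and that, for each active $t$, one of the terms is at least $1$.

The maps $y\mapsto s_t$ and $y\mapsto\bar s$ are $1$-Lipschitz. Since $s^\circ_{T-1}=0$, there is a least $k\le T-1$ with $\|s_k^\circ\|\le\frac12$. Then $\|s_k\|\le\frac34$, so by (A) every index active at $y$ is at most $k$.

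*Case 1: $\|\bar s^\circ\|>\frac12$.* Take $\nu=4\bar s^\circ/\|\bar s^\circ\|$. The third term of (4) is at least
$$\frac{4(\|\bar s^\circ\|-\frac14)}{\max\{1,\ \|\bar s^\circ\|+\frac14\}}\ge1 .$$

*Case 2: $\|\bar s^\circ\|\le\frac12$.* Let $D=\lceil\log_2(16T)\rceil$. For $0\le j\le D$, define
$$I_j=\{t<k:\ 2^{j-1}<\|s_t^\circ\|\le2^j\}.$$
For each nonempty $I_j$, let $t_j=\max I_j$ and $q_j=s^\circ_{t_j}/\|s^\circ_{t_j}\|$. Summing over these $j$, set
$$\nu=e_{k+1}+\sum_j\Big(2^{2-j}+\frac8K\Big)q_j,$$
where $e_{k+1}$ is a standard basis vector.

We first bound $\|\nu\|$. For $i<j$, the tail $s^\circ_{t_i}$ is a restriction of $s^\circ_{t_j}$ to fewer coordinates. Hence
$$\langle q_i,q_j\rangle=\|s^\circ_{t_i}\|/\|s^\circ_{t_j}\|\le2^{1-(j-i)}.$$
Each row of the Gram matrix of the $q_j$ thus sums to at most $5$. By (1),
$$\Big\|\sum_jq_j\Big\|^2\le5(D+1)\le5\log_2(64T)\le K^2 .$$
It follows that $\|\nu\|\le1+8+8=17$.

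Suppose that $t=k$ is active. We have $|z^\circ_{k+1}|\le\frac32$, because $\|s_k^\circ\|$ and $\|\bar s^\circ\|$ are at most $\frac12$. By Lemma 1(1), $|g(y^{(k+1)})|\le\frac32+\frac14+1<3$. So the first term of (4) equals $\nu_{k+1}\ge1$.

Suppose that $t<k$ is active. By the choice of $k$ and by (B), $\frac12<\|s_t^\circ\|\le12T+\frac14\le2^D$. So $t\in I_j$ for some $j$. Since $t\le t_j$, we have $\langle s_t^\circ,q_j\rangle=\|s^\circ_{t_j}\|>2^{j-1}$. Therefore
$$\langle s_t,q_j\rangle\ge2^{j-1}-\tfrac14\ge2^{j-2},\qquad\|s_t\|\le2^j+\tfrac14\le2^{j+1}.$$
The second term of (4) is then at least $(2^{2-j}+8/K)\min\{2^{j-2},K/8\}\ge1$. This proves (3).

**Item 4.** By taking limits and convex combinations, it suffices to treat $p=\nabla P(y)$. Then $\langle p,y\rangle$ is the derivative of $a\mapsto P(ay)$ at $1$. This is at most the corresponding right derivative of $v_t-h_1(\|\bar s\|)$ for any active $t$.

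The $h_1$ term contributes a nonnegative multiple of $\langle\bar s,z\rangle\le0$, and $v_T$ is constant. For $t<T$, the $\omega$ term contributes at most $5$, by Lemma 1(4) and because $\omega'$ vanishes outside $(-4,4)$. By (B), the tail term contributes
$$\min\{1,K/\|s_t\|\}\big(\|s_t\|^2+\|s_t\|_1\big)\le K\big(\|s_t\|+\sqrt T\big)\le13KT.$$
The total is at most $18KT$.

**Item 5.** For $m=1$, each $v_t$ is $2$-smooth and $h_1(\|\bar s\|)$ is convex. Hence $-P=\max_t(-v_t)+h_1(\|\bar s\|)$ is $2$-weakly convex. By (4) with $\nu=e_i$, the $i$-th partial derivative of each branch lies between $0$ and $1+(|y_i|-1)_+=\max\{1,|y_i|\}$. ∎

### A.3 Proof of Lemma 3

The Lipschitz bound, $F_U(0)=0$ and $F_U\ge-8T$ follow from Lemma 2(1). If $\|x\|>2\Lambda$, then $6K(\|x\|-\Lambda)>3K\|x\|$, so both $F_U$ and $F_U^k$ equal the norm branch. Together with Lemma 2(2), this gives $F_U=F_U^k$ on $O_k(\tau,3\Lambda)$.

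The norm branch can attain the maximum only where it is at least $-8T$, which forces $\|x\|\ge\Lambda/2$. Let $x\in O_{N-1}(\tau,3\Lambda)$ and $q\in\partial_{1/8}F_U(x)$. The chain and maximum rules (Clarke, 1983) give
$$q=-\alpha Up+\beta e,\qquad\alpha\in[0,1],\quad\beta=6K(1-\alpha).$$
Here $p$ is a convex combination of vectors in $\partial P(U^\top x')$, and $e$ is a convex combination of vectors $x'/\|x'\|$ with $\|x'\|\ge\Lambda/2$. All these points $x'$ lie within $\frac18$ of $x$. If $\beta>0$, then $\|x\|\ge\Lambda/3$ and $\langle e,x\rangle\ge\|x\|/2$.

If $\alpha=0$, then $\|q\|\ge3K$. This covers the case $\|x\|>3\Lambda$. Otherwise $|\langle u_N,x\rangle|<\tau$ and $p\in\partial_{1/8}P(U^\top x)$, so $\|p\|\ge1/25$ by Lemma 2(3). Hence
$$\|q\|\ge\frac\alpha{25}-\beta\ge\frac1{25}-2\beta.\tag{5}$$
This suffices if $\beta=0$. If $\beta>0$, Lemma 2(1) and (4) give $\langle Up,x\rangle\le18KT+3K/8\le19KT$. Therefore
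$$\|q\|\ge\frac{\langle q,x\rangle}{\|x\|}\ge\frac\beta2-\frac{57KT}\Lambda\ge\frac\beta2-\frac1{400}.\tag{6}$$
Adding four times (6) to (5) yields $5\|q\|\ge3/100$, so $\|q\|>1/200$. ∎

### A.4 Proof of Lemma 4

By Lemma 2(5), $F_U$ and $F_U^k$ are $2$-weakly convex. The problems defining their envelopes are therefore strongly convex. Let $\hat x$ be the minimizer for $F_U$ at $x$. The envelope is differentiable, with $\nabla\widehat F_U(x)=4(x-\hat x)\in\partial F_U(\hat x)$ (see Davis and Drusvyatskiy, 2019). This gives the Lipschitz bound. The gap bound follows from $\inf F_U\le\widehat F_U\le F_U$.

For two points $x,x'$, let $q$ be the difference of their gradients and $r=\hat x-\hat x'$. Weak convexity gives $\langle q,r\rangle\ge-2\|r\|^2$. Thus
$$\|x-x'\|^2=\|r+q/4\|^2\ge\|q\|^2/16,$$
which proves $4$-smoothness.

Now let $x\in O_k(\frac14,4\Lambda)$. We claim that $\hat x\in O_k(\tau,3\Lambda)$, where $\tau=\frac12$ because $m=1$. If $\|x\|>4\Lambda$, this follows from $\|x-\hat x\|\le6K/4$.

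Otherwise write $y=U^\top x$ and $\hat y=U^\top\hat x$. Optimality gives $4(x-\hat x)=-\alpha Up+\mu\hat x$ with $\alpha\in[0,1]$, $\mu\ge0$ and $p\in\partial P(\hat y)$. Hence $(4+\mu)\hat y_i=4y_i+\alpha p_i$. For $i>k$, Lemma 2(5) gives
$$|\hat y_i|<\tfrac14+\tfrac14\max\{1,|\hat y_i|\}.$$
This forces $|\hat y_i|<\frac12$ and proves the claim.

By Lemma 3, $F_U=F_U^k$ near $\hat x$. So $\hat x$ is a local minimizer of the strongly convex problem defining $\widehat F_U^k(x)$, and hence its global minimizer. The two envelopes therefore agree at $x$. For $k=N-1$, the claim and Lemma 3 give $\|\nabla\widehat F_U(x)\|>1/200$. ∎

### A.5 Proof of Lemma 5

Draw $U$ uniformly, independently of the seed. Consider a simulated run in which query $j$ is answered using $H_U^{j-1}$. Its $j$-th query $\tilde x^j$ depends only on the seed and $u_1,\dots,u_{j-1}$.

Given these, each $u_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. If $\|\tilde x^j\|\le R$, the conditional second moment of $\langle u_i,\tilde x^j\rangle$ is at most $R^2/(d-N)$. Markov's inequality and a union bound give
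$$\Pr\big[\tilde x^j\notin O_{j-1}(a,R)\text{ for some }j\le N\big]\le\frac{N^2R^2}{a^2(d-N)}\le\frac14 .$$
Outside this event, $H_U$ and $H_U^{j-1}$ agree near $\tilde x^j$ for every $j\le N$. By locality and induction, the true run then coincides with the simulated one. Its first $N$ queries lie in $O_{N-1}(a,R)$, since the sets $O_k(a,R)$ increase with $k$. Averaging over $U$ gives a fixed matrix with the stated property. ∎

## Appendix B: Proof for the Upper Bound

### B.1 Proof of Lemma 7

We use induction on $j$. A descent step has $\sigma_0\ge\frac12=\beta_0+\chi_0(10)$. If $\mathrm{Leap}_{j+1}$ accepts the extrapolation, the claim is the acceptance test itself. Assume that it rejects, and set
$$v_1=\frac{x_1-x}{2^j},\qquad v_2=\frac{x_2-x_1}{2^j},\qquad \rho=\frac{\|v_1-v_2\|}2,\qquad\bar\chi=\frac{\chi_j(w_1)+\chi_j(w_2)}2 .$$

**Charges.** Convexity of the square gives
$$\chi_{j+1}(w_1+w_2)\le(1+\eta)\bar\chi.\tag{7}$$
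Since $w_1\ge10$ and $\eta\le1/96$,
$$\chi_{j+1}(w_1+1)\le\frac{1.21(1+\eta)}4\,\chi_j(w_1)\le\frac34\bar\chi.\tag{8}$$

**Score of the concatenation.** The parallelogram law and the induction hypothesis give
$$\sigma_{j+1}(x,x_2)=\frac{\sigma_j(x,x_1)+\sigma_j(x_1,x_2)}2+\frac{\rho^2}2\ge\beta_j+\bar\chi+\frac{\rho^2}2.\tag{9}$$

**Rejection forces a bend.** The two level-$j$ scores are positive and at most $\Gamma\|v_i\|-\|v_i\|^2/2$. Hence $\|v_1\|,\|v_2\|\le2\Gamma$. On the ball of radius $2\Gamma$, the map $v\mapsto\sigma_{j+1}(x,x+2^{j+1}v)$ is $3\Gamma$-Lipschitz. The points $\bar x$ and $x_2$ correspond to $v_1$ and $(v_1+v_2)/2$, which are at distance $\rho$. By (8), (9) and the failed test,
$$3\Gamma\rho\ge\sigma_{j+1}(x,x_2)-\sigma_{j+1}(x,\bar x)\ge(\beta_j+\bar\chi)-\Big(\beta_{j+1}+\frac34\bar\chi\Big)\ge\frac{\bar\chi}4 .$$
It follows that
$$\frac{\rho^2}2\ge\frac{\bar\chi^2}{288\Gamma^2}\ge\eta\bar\chi-72\Gamma^2\eta^2=\eta\bar\chi-\frac1{8J}.$$
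Substituting this into (9) and using (7), we obtain
$$\sigma_{j+1}(x,x_2)\ge\beta_{j+1}+(1+\eta)\bar\chi\ge\beta_{j+1}+\chi_{j+1}(w_1+w_2).\qquad∎$$
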